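# With the Right Opening, Approximate LMSR Pricing Is as Easy as Order Matching for Every Finite Menu of Bets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanson's logarithmic market scoring rule (LMSR) can be hard to price, even approximately, in combinatorial markets where an auctioneer matches orders in polynomial time. The standard hardness proofs open the market at the uniform distribution. We show that for a broad class of markets, this choice is the only source of the gap.

Consider $N$ events, each with results in a fixed finite set and with all combinations possible. Fix any finite menu of bet types that can be bought on any tuple of events. We prove a dichotomy. Either matching is polynomial, and there is an explicit opening distribution with subsidy $O(bN^2\log N)$ from which LMSR with liquidity $b$ has a deterministic fully polynomial approximation scheme at every state. Or matching is NP-hard, and so is approximating the LMSR cost from every opening with polynomial subsidy. The algorithm also covers purchases of parlays of any length on unnegated events, together with single bets on both sides.

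For two-leg parlays and single bets we prove two limits. Pricing to arbitrarily many bits is NP-hard from every opening with polynomial subsidy. Among openings that treat the events symmetrically, the exponent 2 in the subsidy is optimal unless independent sets in bipartite graphs can be counted approximately.

## 1 Introduction

A bettor who expects three home teams to win wants a contract on all three games at once. An exchange can serve her in two ways. It can act as an *auctioneer*, accepting only those combinations of orders that expose it to no risk. Or it can act as a *market maker*, quoting a price for every contract and covering its losses from a subsidy. The best known market maker is Hanson's LMSR [10, 11]. It keeps one probability distribution over all joint outcomes and reweights that distribution after each trade, as Bayes' rule would.

Chen, Fortnow, Lambert, Pennock and Wortman [2] proved that LMSR prices are #P-hard for three simple betting languages, one of which has a polynomial-time auctioneer. They asked how the complexities of the two mechanisms are related, and what happens for other languages.

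The natural guess is that matching is an optimization problem, LMSR is a counting problem, and counting is harder. Approximation alone does not change this. If the only bets for sale have the form "$A$ or $B$," matching is trivial, while the LMSR cost counts vertex covers and is NP-hard to approximate [5]. If traders may buy "$A$ and $B$," "$A$" and "not $A$," matching reduces to minimum cuts. Approximating LMSR is then at least as hard as approximately counting independent sets in bipartite graphs (#BIS), which is believed to be intractable [5, 7].

These statements assume that the market opens at the uniform distribution. LMSR can open at any distribution with full support. Its update rule stays the same, and its loss is bounded in terms of the smallest opening probability. We ask whether one opening can keep the market tractable whatever the traders do afterwards.

We answer this for every *finite menu*: a fixed finite set of bet types, each of which may be bought on any tuple of $N$ logically independent events. Traders may sell back what they hold. Short selling is modeled by putting the complementary bet on the menu. Theorem 4 shows that one of two cases holds.

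- **Matching is polynomial.** Then an explicit opening with subsidy $O(bN^2\log N)$ gives LMSR a deterministic fully polynomial approximation scheme, valid at all states. With subsidy $O(bN^2(k+\log N))$, costs and prices can be computed to $k$ binary places in time polynomial in $k$ and the input size.
- **Matching is NP-hard.** Then approximating the LMSR cost is NP-hard from every opening with polynomial subsidy.

The opening gives each outcome a log-probability that is a convex quadratic function of a few counts, such as the number of events that occur. We show that at every state, almost all the probability then lies close to a short list of outcomes. Each outcome on the list is found by solving an optimization problem of the auctioneer's kind. The main step is a structural lemma: for a tractable menu, these counts can never be constant on a set of two or more optima that forms the whole optimal set.

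The subsidy exceeds the $O(bN)$ of the uniform opening, and the prices are approximate. Section 6 shows that approximation is unavoidable unless $\mathsf P=\mathsf{NP}$. It also shows that a symmetric opening needs nearly quadratic subsidy unless #BIS can be approximated. The dichotomy does not cover markets on permutations, which we discuss in Section 7.

## 2 Related Work

Fortnow et al. [6] and Chen et al. [3] study the auctioneer's problem for Boolean and permutation betting. Since the hardness results of [2], efficient versions of LMSR have relied on special structure, such as tournaments [4], Bayesian networks [20] and geometric set systems [12]. We put no restriction on which events may be linked by a bet, or on how large positions may become.

Another line of work replaces LMSR. Abernethy, Chen and Vaughan [1] build market makers by convex optimization over the set of consistent prices, and Kroer et al. [17] implement this approach with an integer programming solver. Their approach shows that an efficient auctioneer yields *some* efficient market maker with bounded loss, but that market maker does not in general follow the LMSR update. Recent designs for parlays [18, 22] also depart from the full LMSR, and they bound the loss under assumptions on the order flow. Our results concern LMSR itself, under arbitrary order flow.

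Our proof uses the classification of finite-valued constraint satisfaction problems by Thapper and Živný [24], and the algorithm of Kolmogorov, Thapper and Živný [15]. Lemma 5 and the duality step in Lemma 7 are standard tools of that theory [13, 24]. The cancellation at the end of Lemma 6 is related to the reason that finite-valued languages with a symmetric tournament pair are submodular [15, 16].

Maximizing a convex function of a few linear forms through linear optimization is a known technique; see Onn and Rothblum [19]. Karger [25] approximates an exponentially large sum by listing its few near-optimal terms. To our knowledge, it has not been observed before that one fixed prior can force such concentration on every instance of every tractable finite-valued language.

## 3 Background

### 3.1 Menus and Order Matching

Let $D$ be a finite set of *results*. A *menu* $\Gamma$ is a nonempty finite set of functions $f:D^k\to[0,1]$ with rational values, where $k$ may depend on $f$. The market on $N$ events has outcome space $D^N$. For each $f\in\Gamma$ and each tuple of indices $i_1,\dots,i_k$, with repetitions allowed, there is a security paying $f(x_{i_1},\dots,x_{i_k})$ in outcome $x$.

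A *state* $q$ assigns a nonnegative rational number of outstanding shares to each security. We write $F_q(x)$ for the total payout in outcome $x$. Throughout, $D$ and $\Gamma$ are fixed, and constants may depend on them.

An order names a security $f_i$, a maximum quantity $a_i$ and a bid $\beta_i\ge0$. The divisible *matching problem* [3] is to choose $0\le\alpha_i\le a_i$ so as to maximize the guaranteed profit
$$\sum_i\alpha_i\beta_i-\max_x\sum_i\alpha_if_i(x).$$

This problem is polynomial-time equivalent to computing $\max_xF_q(x)$, by the equivalence of separation and optimization [9]. In one direction, maximizing the payout separates the constraints of the auctioneer's linear program. In the other, let $P$ be the polytope of nonnegative vectors dominated by a convex combination of payoff vectors. With all $a_i=1$, the optimal profit is positive exactly when $\beta\notin P$, and an optimal $\alpha$ then separates $\beta$ from $P$. Maximizing $q$ over $P$ gives $\max_xF_q(x)$. NP-hardness below refers to Turing reductions.

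### 3.2 LMSR and Its Opening

An *opening* is a distribution $\pi$ with full support on the outcomes. LMSR with opening $\pi$ and liquidity $b>0$ has cost function and current distribution
$$C(q)=b\ln\sum_x\pi(x)e^{F_q(x)/b},\qquad p_q(x)=\pi(x)\,e^{(F_q(x)-C(q))/b}.$$
A trade from $q$ to $q'$ costs $C(q')-C(q)$. The price of a security is its expected payoff under $p_q$. Choosing $\pi$ is the same as choosing the initial share vector in [2].

The *subsidy* of the opening is $S=b\max_x\ln(1/\pi(x))$. Since $C(0)=0$ and
$$\max_xF_q(x)-S\ \le\ C(q)\ \le\ \max_xF_q(x),\tag{1}$$
the market maker never loses more than $S$. A family of openings has *polynomial subsidy* if $S/b$ is bounded by a polynomial in $N$. An opening is *symmetric* if it is invariant under permuting the events.

An algorithm *$\varepsilon$-prices* a state if it returns $C(q)$ to within $\varepsilon b$, together with an explicitly listed distribution within total variation distance $\varepsilon$ of $p_q$. Every price is then known to within $\varepsilon$.

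Our algorithms are deterministic, so their cost estimate $\widehat C$ is a function of the state. If the market maker charges $\widehat C(q')-\widehat C(q)$, errors do not accumulate. The total paid over any run of consecutive trades is within $2\varepsilon b$ of the exact LMSR total.

### 3.3 Complexity of Maximizing the Payout

Let $E\subseteq D$ be a minimal nonempty set such that $\max_{E^N}F_q=\max_{D^N}F_q$ for all $N$ and $q$. We call $E$ a *core*. By minimality, for each $a\in E$ there is a state all of whose maximizers in $E^N$ use the result $a$.

An *operation* is a map $g:E^2\to E$ with $g(a,a)=a$ for all $a$. We apply operations to tuples coordinate by coordinate. A distribution $\rho$ over operations *improves* a function $H$ if
$$\mathbb E_{g\sim\rho}\,H(g(x,y))\ \ge\ \tfrac12\big(H(x)+H(y)\big)\qquad\text{for all }x,y.$$
It is *commutative* if $g(a,a')=g(a',a)$ for every $g$ in its support. Distributions that improve all of $\Gamma$ on $E$ are known as idempotent binary fractional polymorphisms. We use the following published result.

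**Theorem 1 ([24, 15]).** *Let $E$ be a core of $\Gamma$. Either computing $\max_xF_q(x)$ is NP-hard, or some commutative distribution over operations improves the restriction to $E$ of every $f\in\Gamma$. Moreover, if one commutative distribution improves each member of a fixed finite set of rational-valued functions, then nonnegative weighted sums of these functions, applied to arbitrary tuples of variables,can be maximized in polynomial time.*

A maximizer can also be found, by fixing one variable at a time.

## 4 LMSR for Parlay Betting

We begin with the concentration lemma behind all our algorithms. We then apply it to a market in which its hypotheses can be checked directly.

### 4.1 Concentration Near a Short List

Let $\Omega\subseteq E^N$ with $N\ge2$, and let $d(x,y)$ denote Hamming distance. Given a map $t$ from $E$ to integer vectors, write $t(x)=\sum_it(x_i)$. This *statistic* depends only on how often each result occurs, so it takes at most $(N+1)^{|E|}$ values.

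Given $F:\Omega\to\mathbb R$ and $\lambda>0$, put
$$W(x)=F(x)+\lambda\|t(x)\|^2,\qquad W^*=\max_\Omega W .$$
For each value $\tau$ of the statistic, put
$$W_\tau(x)=W(x)-\lambda\|t(x)-\tau\|^2=F(x)+2\lambda\langle\tau,t(x)\rangle-\lambda\|\tau\|^2 .\tag{2}$$
Thus $W_\tau$ is $F$ plus terms that each involve at most one event. Let $y_\tau$ be any maximizer of $W_\tau$ on $\Omega$. Let $L_r$ be the set of outcomes in $\Omega$ within distance $r$ of some $y_\tau$.

**Lemma 2.** *Let $\rho$ be a distribution over operations that preserve $\Omega$. Suppose that $\rho$ improves every $W_\tau$, and that for some $c>0$,*
$$\mathbb E_{g\sim\rho}\|t(g(x,y))-t(x)\|^2\ \ge\ c\,d(x,y)^2\qquad\text{for all }x,y\in\Omega.\tag{3}$$
*If $c\lambda\ge2|E|\ln(N+1)+2\ln(N|E|)$, then for every integer $r\ge1$,*
$$\sum_{x\in\Omega\setminus L_r}e^{W(x)}\ \le\ e^{-c\lambda r^2/2}\,e^{W^*}.$$

*Proof.* Fix $x\in\Omega$, and let $\tau=t(x)$ and $y=y_\tau$. Then $W(x)=W_\tau(x)\le W_\tau(y)$. Using improvement, then (2), then (3),
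$$W(x)\ \le\ \mathbb E\,W_\tau(g(x,y))\ \le\ W^*-\lambda\,\mathbb E\|t(g(x,y))-\tau\|^2\ \le\ W^*-c\lambda\,d(x,y)^2 .$$
For $j\ge1$, the number of $x$ with $d(x,y_{t(x)})=j$ is at most $(N+1)^{|E|}(N|E|)^j\le e^{c\lambda j^2/2}$. Every $x\notin L_r$ has $j>r$. The sum is therefore at most $e^{W^*}\sum_{j>r}e^{-c\lambda j^2/2}$. The claim follows because $e^{-c\lambda/2}\le1/2$. ∎

### 4.2 Parlays and Implications

Let $A_1,\dots,A_N$ be binary events, possibly subject to known implications $A_i\Rightarrow A_j$. Let $\Omega\subseteq\{0,1\}^N$ be the set of outcomes that respect the implications. In the *parlay market*, traders may buy $\bigwedge_{i\in I}A_i$ for any set $I$, and may buy $\neg A_i$ for any $i$. There are exponentially many securities, and a state lists those that have been traded.

Call a running time *admissible* if it is at most
$$\operatorname{poly}\big(N,\ \lambda,\ \text{input length},\ \log(1/\varepsilon)\big)\cdot N^{O\left(\sqrt{\ln(1/\varepsilon)/\lambda}\right)} .\tag{4}$$
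When $\lambda=\Theta(\log N)$, the last factor is $\exp O\big(\sqrt{\ln N\ln(1/\varepsilon)}\big)$, which is polynomial in $N$ and $1/\varepsilon$. When $\lambda\ge k$ and $\varepsilon=2^{-k}$, it is polynomial in $N$.

**Theorem 3.** *Let $N\ge2$, and let $\lambda\ge6\ln(2N)$ be an integer. Write $|x|$ for the number of events that occur in $x$, and open the parlay market at*
$$\pi(x)\ \propto\ \exp\big(\lambda(2|x|-N)^2\big).$$
*The subsidy is at most $b(\lambda N^2+N\ln2)$, and every state can be $\varepsilon$-priced deterministically in admissible time.*

*Proof.* The unnormalized weights lie between $1$ and $e^{\lambda N^2}$, which gives the subsidy.

Apply Lemma 2 with $E=\{0,1\}$, $F=F_q/b$, $t(0)=-1$ and $t(1)=1$. Let $\rho$ choose $\wedge$ or $\vee$ with equal probability. Both operations preserve $\Omega$. Every parlay $f$ satisfies
$$f(x\wedge y)+f(x\vee y)\ge f(x)+f(y),$$
and every function of one event satisfies this with equality. Hence $\rho$ improves each $W_\tau$. Viewing outcomes as sets, the left side of (3) is
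$$2|x\setminus y|^2+2|y\setminus x|^2\ \ge\ d(x,y)^2,$$
so we may take $c=1$.

Maximizing $W_\tau$ is a maximum-weight closure problem. It has one node per event and one node per traded parlay, and each parlay node has nonnegative weight and requires its legs. One minimum cut solves it [21]. There are at most $N+1$ values of $\tau$.

Let $Z(q)=\sum_xe^{W(x)}$, so that $p_q=e^W/Z(q)$ and $C(q)=b\ln(Z(q)/Z(0))$. Take
$$r=\Big\lceil\sqrt{2\ln(16/\varepsilon)/(c\lambda)}\Big\rceil .\tag{5}$$
By Lemma 2, the outcomes outside $L_r$ carry at most an $\varepsilon/16$ fraction of $Z(q)$. Summing over $L_r$ gives $\ln Z(q)$ to within $\varepsilon/8$. Normalizing the weights on $L_r$ gives $p_q$ to within $\varepsilon/16$. We treat $Z(0)$ in the same way.

The list has size $N^{O(r)}$. After subtracting the largest exponent on the list, its weights can be evaluated to the required precision in polynomial time each. The total time is admissible. ∎

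## 5 LMSR for Arbitrary Menus

The proof above used the lattice structure of the outcomes. A tractable menu need not have such a structure. Also, adding arbitrary single-event terms to its payout can make maximization NP-hard. We therefore need a statistic whose linear terms keep the problem tractable and that still satisfies (3). We show that one always exists.

**Theorem 4.** *For every finite menu $\Gamma$, one of the following holds.*

*(a) Matching is solvable in polynomial time. There is a constant $K$ such that, for all $N\ge2$ and all integers $\lambda\ge K\ln N$, there is an explicit symmetric opening with subsidy $O(b\lambda N^2)$ from which every state can be $\varepsilon$-priced deterministically in admissible time.*

*(b) Matching is NP-hard. For every family of openings with polynomial subsidy, computing $C(q)$ to within $b$ is NP-hard.*

In Sections 5.1 and 5.2 we fix a core $E$ and assume the second alternative of Theorem 1. Thus some commutative distribution $\sigma$ improves $\Gamma$ on $E$.

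### 5.1 The Statistic

Let $\mathcal R$ be the set of all distributions over operations that improve $\Gamma$ on $E$. It is a rational polytope. It contains $\sigma$, and it contains the uniform distribution on the two projections $(a,a')\mapsto a$ and $(a,a')\mapsto a'$.

Let $\mathcal G$ be the class of real functions of finitely many $E$-valued variables that are improved by every member of $\mathcal R$. This class contains the constants and the restrictions to $E$ of all payouts $F_q$. It is closed under:

- nonnegative linear combinations;
- renaming, identifying or adding variables;
- fixing a variable to a result, because $g(a,a)=a$;
- maximizing over a variable.

For the last property, extend $x$ and $y$ by optimal values of that variable, and apply the defining inequality to the extensions.

Let $\mathcal U$ be the set of one-variable functions in $\mathcal G$. It is a rational polyhedral cone, since improvement needs to be checked only at the vertices of $\mathcal R$. It contains the constants. We can therefore choose $u_1,\dots,u_\ell\in\mathcal U$ with nonnegative integer values that span the same linear space as $\mathcal U$. Our statistic is
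$$t(a)=(u_1(a),\dots,u_\ell(a)).$$

**Lemma 5.** *For each $a\in E$, some $v_a\in\mathcal U$ has $a$ as its only maximizer. For each $A\subseteq E$ with $|A|\ge2$, some $u\in\mathcal U$ has exactly two maximizers on $A$.*

*Proof.* Take a state all of whose maximizers in $E^N$ use $a$, and let $z$ be one of them. Define $v_a(s)$ as the payout after every occurrence of $a$ in $z$ is replaced by $s$. The closure properties give $v_a\in\mathcal U$. For $s\ne a$ the new outcome avoids $a$, so $v_a(s)<v_a(a)$.

For the second claim, let $V$ be the span of $\mathcal U$. For any three distinct results, the functions in $V$ that are constant on those three form a subspace of codimension two. Otherwise, on these three results and up to additive constants, all of $V$ would consist of multiples of one function. A result with the median value could then never be a unique maximizer, contrary to the first claim.

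Choose distinct $a,a'\in A$. Take generic points of the interior of $\mathcal U$ in $V$, one close to $v_a$ and one close to $v_{a'}$. The segment between them lies in $\mathcal U$ and misses the finitely many subspaces just described. The maximizer on $A$ changes along the segment, so at some point there is a tie for the maximum. That tie involves exactly two results. ∎

### 5.2 The Statistic Varies on Every Tied Optimum

The next lemma is the main step.

**Lemma 6.** *Let $H\in\mathcal G$ have at least two maximizers, and give each of its variables a weight $m_i>0$. Then $\sum_im_it(z_i)$ is not constant on the set of maximizers $z$ of $H$.*

*Proof.* Suppose it is constant. Among counterexamples with these variables and weights, choose one whose set $M$ of maximizers is smallest.

*Step 1: $|M|=2$.* Choose a variable $i$ that is not constant on $M$, and let $A$ be the set of its values on $M$. For $u\in\mathcal U$ and small $\eta>0$, the function $H(z)+\eta u(z_i)$ lies in $\mathcal G$. Its maximizers are the members of $M$ that maximize $u(z_i)$. By minimality, they form either all of $M$ or a single point.

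Taking $u$ with exactly two maximizers on $A$ shows that $|A|=2$. Taking $u=v_a$ for each $a\in A$ shows that each of the two values occurs in just one member of $M$. So $M=\{x,y\}$ for some $x\ne y$.

Let $J=\{j:x_j\ne y_j\}$. Since the coordinates of $t$ span $\mathcal U$, our assumption says that
$$\sum_{j\in J}m_j\big(u(x_j)-u(y_j)\big)=0\qquad\text{for every }u\in\mathcal U.\tag{6}$$
If $J$ were a singleton $\{j\}$, then $u=v_{x_j}$ would violate (6). So $|J|\ge2$.

*Step 2: the action of $\sigma$.* Since $\sigma$ improves $H$ and both $x$ and $y$ are maximizers, $g(x,y)\in\{x,y\}$ for every $g$ in the support of $\sigma$. Let $\theta$ be the probability that $g(x,y)=x$, and take any $j\in J$. Improvement of $v_{x_j}$ at the pair $x_j,y_j$ gives $\theta\ge1/2$. Improvement of $v_{y_j}$ gives $\theta\le1/2$. So $\theta=1/2$.

*Step 3: a cancellation.* Fix distinct $i,k\in J$, and define
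$$h(s,s')=\max\{H(z):z_i=s,\ z_k=s'\}.$$
Then $h\in\mathcal G$, and its only maximizers are $(x_i,x_k)$ and $(y_i,y_k)$. For every $j\in J$, including $j=i$, put
$$\Delta_j=h(x_i,x_j)+h(y_i,y_j)-h(x_i,y_j)-h(y_i,x_j).$$
In particular, $\Delta_k>0$.

Apply a random $g\sim\sigma$ to the tuples $(x_i,y_j)$ and $(y_i,x_j)$. By commutativity the result is $(g(x_i,y_i),g(x_j,y_j))$. By Step 2 this is $(x_i,x_j)$ or $(y_i,y_j)$, each with probability $1/2$. Since $\sigma$ improves $h$, we get $\Delta_j\ge0$. Therefore $\sum_{j\in J}m_j\Delta_j>0$.

On the other hand, $h(x_i,\cdot)$ and $h(y_i,\cdot)$ both belong to $\mathcal U$. Writing (6) for each of them and subtracting gives $\sum_{j\in J}m_j\Delta_j=0$. This is a contradiction. ∎

We now make the lemma quantitative, with a constant that does not depend on $N$. Let $O$ be the union of the supports of the members of $\mathcal R$. By convexity, some $\rho\in\mathcal R$ has support exactly $O$.

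**Lemma 7.** *There is $c\in(0,1]$ such that $\rho$ and $t$ satisfy (3) on $E^N$ for every $N$.*

*Proof.* The claim is trivial if $|E|=1$, so assume $|E|\ge2$. Regard an operation $g$ as an assignment to variables indexed by the ordered pairs $(a,a')$ with $a\ne a'$. We first find a function $G\in\mathcal G$ of these variables whose set of maximizers is $O$.

Consider the following zero-sum game. One player chooses an operation $g$. The other chooses $f\in\Gamma$ and two argument tuples $x,y$ over $E$. The first player receives
$$f(g(x,y))-\tfrac12\big(f(x)+f(y)\big).$$
She guarantees $0$ by choosing a random projection, and her opponent holds her to $0$ by taking $x=y$. So the game has value $0$, and her optimal strategies are exactly the members of $\mathcal R$.

By strict complementarity [8], the opponent has an optimal mixed strategy against which the operations in $O$ earn $0$ and all others earn less. Let $G(g)$ be the payoff against this strategy. Up to a constant, $G$ is a nonnegative combination of functions of $\Gamma$ with variables identified or fixed. Hence $G\in\mathcal G$.

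For nonnegative vectors $m=(m_{aa'})_{a\ne a'}$, define
$$Q(m)=\mathbb E_{g\sim\rho}\Big\|\sum_{a\ne a'}m_{aa'}\big(t(g(a,a'))-t(a)\big)\Big\|^2 .$$
Suppose that $Q(m)=0$ for some $m\ne0$. Then $\sum m_{aa'}t(g(a,a'))$ is constant on $O$. Let $H$ be obtained from $G$ by maximizing over the variables outside the support of $m$. The maximizers of $H$ are the restrictions of the members of $O$, and the two projections give two distinct ones. This contradicts Lemma 6.

By compactness and homogeneity, $Q(m)\ge c\,(\sum m_{aa'})^2$ for some $c\in(0,1]$. Given $x,y\in E^N$, let $m_{aa'}$ count the coordinates with $(x_i,y_i)=(a,a')$. Then $Q(m)$ is the left side of (3), and $\sum m_{aa'}=d(x,y)$. ∎

### 5.3 Proof of the Dichotomy

*Proof of Theorem 4.* Suppose first that maximizing $F_q$ is NP-hard. Then so is matching, by Section 3.1. Suppose the subsidy is at most $b\,s(N)$ for a polynomial $s$. Multiply $q$ by a number of polynomial bit length so that all values of $F_q$ become integer multiples of $4b(s(N)+1)$. By (1), an estimate of $C(q)$ to within $b$ now determines $\max F_q$. This proves (b).

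Otherwise Theorem 1 supplies $\sigma$, and matching is polynomial. Define the opening by
$$\pi(x)\ \propto\ \begin{cases}\exp\big(\lambda\|t(x)\|^2\big)&\text{if }x\in E^N,\\[2pt] \exp\big(-\lambda N^2\big)&\text{otherwise.}\end{cases}$$
It is symmetric. Since $\|t(x)\|=O(N)$, its subsidy is $O(b\lambda N^2)$.

Fix a state $q$, and let $F=F_q/b$ on $\Omega=E^N$. Every value $\tau$ of the statistic has nonnegative entries. By (2), $W_\tau$ is therefore a constant plus a nonnegative combination of functions from $\Gamma\cup\{u_1,\dots,u_\ell\}$. Both $\rho$ and $\sigma$ improve all these functions. So Theorem 1 finds each $y_\tau$ in polynomial time. Lemma 7 gives (3), and Lemma 2 applies once $K$ is large enough.

Choose $r$ as in (5). If $r\ge N$, sum over all of $D^N$, which takes admissible time. Otherwise, sum over $L_r$. By Lemma 2, the omitted outcomes in $E^N$ have total weight at most $(\varepsilon/16)e^{W^*}$.

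It remains to bound the outcomes outside $E^N$. Since $E$ is a core, each of them satisfies $F_q(x)/b\le\max_{E^N}F\le W^*$. For large $K$, their total weight is at most
$$|D|^Ne^{W^*-\lambda N^2}\ \le\ e^{W^*-\lambda N^2/2}\ \le\ e^{W^*-c\lambda r^2/2}\ \le\ (\varepsilon/16)\,e^{W^*}.$$
Thus $L_r$ carries all but an $\varepsilon/8$ fraction of the total weight. As in Theorem 3, doing this at $q$ and at $0$ $\varepsilon$-prices the state in admissible time. ∎

The distribution $\pi$ is chosen for computational reasons, and its initial quotes may be far from anyone's beliefs. This costs little to correct.

**Corollary 8.** *In Theorem 3 or Theorem 4(a), let $\nu$ be any explicitly listed distribution on the outcomes, and let $0<\eta<1$. The opening $(1-\eta)\nu+\eta\pi$ quotes every security within $\eta$ of its price under $\nu$. Its subsidy exceeds that of $\pi$ by at most $b\ln(1/\eta)$. It can be priced in admissible time, counting $\nu$ and $\eta$ as input.*

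*Proof.* The first two claims follow from the definition. The new cost function $C'$ satisfies
$$e^{C'(q)/b}=(1-\eta)\sum_x\nu(x)e^{F_q(x)/b}+\eta\,e^{C(q)/b}.$$
We evaluate the first term directly and approximate the second as before. The current distribution is the corresponding mixture. ∎

For example, if every bet involves at most $k$ events for a fixed $k$, take $\nu$ to be a $k$-wise uniform distribution with polynomial support. The market then opens with every quote within $\eta$ of that of the uniform LMSR.

## 6 Limits on Precision and Subsidy

In this section $D=\{0,1\}$, and the menu consists of $A\wedge B$, $A$ and $\neg A$. This menu is on the tractable side of Theorem 4.

### 6.1 Precision

To obtain $k$ bits in time polynomial in $k$, we let the opening depend on $k$. This dependence is necessary unless $\mathsf P=\mathsf{NP}$.

**Theorem 9.** *For every family of openings with polynomial subsidy, computing $C(q)$ to within $2^{-k}b$, with $k$ given in unary, is NP-hard.*

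*Proof.* We reduce from Clique. Given a graph on $N$ vertices, let $w_{j,s}$ be the opening probability that the events that occur form a set of $s$ vertices spanning exactly $j$ edges. Buy $b\ln X$ shares of the parlay on each edge and $b\ln Y$ shares of each $A_i$. Then
$$e^{C(q)/b}=\sum_{j,s}w_{j,s}X^jY^s .$$
Evaluate this polynomial at all integers $1\le X,Y\le N^2+1$, and interpolate. The values, and the factor by which interpolation magnifies errors, are at most $2^{\operatorname{poly}(N)}$. Also, $C$ is 1-Lipschitz in each share count, so the share counts may be rounded to polynomially many bits.

Polynomial $k$ therefore suffices to find each $w_{j,s}$ to within $e^{-S/b}/3$. The coefficient $w_{\binom s2,s}$ is at least $e^{-S/b}$ if the graph has an $s$-clique, and it is zero otherwise. ∎

### 6.2 Subsidy

The problem #BIS asks for the number of independent sets in a bipartite graph. No fully polynomial randomized approximation scheme (FPRAS) for it is known, and the nonexistence of one is a standard hypothesis [5, 7].

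**Theorem 10.** *Fix $0<\delta<1$. Suppose a family of symmetric openings has subsidy at most $bN^{2-\delta}$ for all large $N$. Suppose also that a randomized algorithm computes $C(q)$ to within $\varepsilon b$, with probability at least $3/4$, in time polynomial in $N$, the input length and $1/\varepsilon$. Then #BIS has an FPRAS.*

*Proof.* Take $b=1$ and write $\pi(x)=e^{\psi(|x|)}$, where $-N^{2-\delta}\le\psi\le0$. By taking medians, we may assume that all of our polynomially many estimates succeed.

We are given a bipartite graph with sides $U,V$ and $n$ vertices. Encode a vertex set by setting $x_u=1$ if $u\in U$ is included, and $x_v=1$ if $v\in V$ is excluded. The set is independent exactly when $x_u\le x_v$ for every edge $uv$. Let $a_k$ be the number of such assignments with $k$ ones. We want to estimate $\sum_ka_k$.

Put $\gamma=N^{-\delta/2}$. Choose $N$ to be a multiple of $3n$ that is at least $12n$, exceeds a sufficiently large constant, and satisfies $\gamma n^2\le\varepsilon$. We can take $N$ polynomial in $n/\varepsilon$.

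*What the market reveals.* Use the first $n$ events for the graph. One share of $A_u\wedge A_v$ and one share of $\neg A_u$ together pay $1$ if $x_u\le x_v$, and $0$ otherwise. So polynomially large purchases enforce all edge constraints up to negligible relative error. Single bets can likewise force $j$ of the other events to occur and the rest to fail. They can also add any multiple $\mu$ of the number of ones among the first $n$ events to the payout, up to a known constant.

For $0\le j\le N-n$ and polynomially bounded $\mu$, we can therefore estimate
$$Z_j(\mu)=\sum_{k=0}^na_k\,e^{\psi(j+k)+\mu k}$$
to within a factor $e^{\pm\varepsilon}$. By forcing all $N$ events, we can also estimate each $\psi(j)$ to within $\varepsilon$.

*Smoothing the opening.* For integers $0\le m\le N$, define
$$G(m)=\ln\sum_{l=0}^Ne^{\psi(l)-\gamma(l-m)^2}.$$
Then $-N^{2-\delta}\le G(m)\le\ln(N+1)$. The function $\Phi(m)=G(m)+\gamma m^2$ is the logarithm of a sum of exponentials of affine functions of $m$, so it is convex. For large $N$, its values differ by at most $2\gamma N^2$. On $[N/3,2N/3]$, its unit increments are therefore nondecreasing and at most $6\gamma N$ in absolute value.

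Cut $[N/3,2N/3]$ into $N/(3n)$ intervals of length $n$. On one of them, the increments of $\Phi$ vary by at most $36\gamma n$, so those of $G$ vary by at most $38\gamma n$. On that interval, $G$ lies within $38\gamma n^2\le38\varepsilon$ of its chord.

Our estimates of $\psi$ give $G$ to within $\varepsilon$. By inspecting all the intervals, we can find one of them, $[m,m+n]$, and a polynomially bounded $\mu$ such that
$$G(m+k)+\mu k=G(m)\pm O(\varepsilon)\qquad\text{for }0\le k\le n.\tag{7}$$

*Recovering the count.* Substituting $l=j+k$ gives
$$\sum_{j=0}^{N-n}e^{-\gamma(j-m)^2}Z_j(\mu)=\sum_{k=0}^na_ke^{\mu k}\sum_{l=k}^{N-n+k}e^{\psi(l)-\gamma(l-m-k)^2}.$$
The inner sum differs from $e^{G(m+k)}$ only by terms with $|l-m-k|\ge N/4$. Those terms make up a fraction at most $(N+1)\exp(N^{2-\delta}-\gamma N^2/16)$ of $e^{G(m+k)}$. This is at most $\varepsilon$, because $N$ is large and $N\ge1/\varepsilon$.

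By (7), the right side equals $e^{G(m)\pm O(\varepsilon)}\sum_ka_k$. We have estimates of $G(m)$ and of every term on the left, and those terms are nonnegative. This gives $\sum_ka_k$ to within a factor $e^{\pm O(\varepsilon)}$. ∎

## 7 Conclusions

For every finite menu of bets on logically independent events, the boundary between easy and hard order matching is also the boundary between easy and hard approximate LMSR pricing. This holds provided the market maker may choose any opening with polynomial subsidy. It answers the question of [2] for this class of languages. A subsidy of $O(bN^2\log N)$ suffices for every tractable menu. Under the #BIS hypothesis, no smaller exponent suffices for all of them with symmetric openings.

Among the languages of [2], betting on disjunctions of two literals falls on the hard side, since maximizing the payout is weighted Max-2-SAT. Pair betting on permutations is not a finite menu in our sense. Still, its payout maximization is the maximum acyclic subgraph problem, so the argument for Theorem 4(b) makes it NP-hard from every opening with polynomial subsidy. For subset betting, the permanent algorithm of Jerrum, Sinclair and Vigoda [14] already gives a randomized approximation scheme from the uniform opening. Thus, if randomization is allowed, the two boundaries agree on all three languages. In the hard cases, Stockmeyer's algorithm [23] approximates LMSR with an NP oracle.

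Two questions remain open. The first is whether subset betting has an opening, with subsidy polynomial in the number of candidates and in $k$, from which LMSR can be priced to $k$ bits in polynomial time. The second is whether an opening that treats the events asymmetrically can beat the quadratic subsidy.

## References

1. J. Abernethy, Y. Chen, and J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation*, 1(2), 2013.
2. Y. Chen, L. Fortnow, N. Lambert, D. M. Pennock, and J. Wortman. Complexity of combinatorial market makers. In *ACM EC*, 2008. arXiv:0802.1362.
3. Y. Chen, L. Fortnow, E. Nikolova, and D. M. Pennock. Betting on permutations. In *ACM EC*, 2007.
4. Y. Chen, S. Goel, and D. M. Pennock. Pricing combinatorial markets for tournaments. In *STOC*, 2008.
5. M. Dyer, L. A. Goldberg, C. Greenhill, and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 38, 2004.
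6. L. Fortnow, J. Kilian, D. M. Pennock, and M. Wellman. Betting Boolean-style: A framework for trading in securities based on logical formulas. *Decision Support Systems*, 39(1), 2004.
7. L. A. Goldberg and M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combinatorics, Probability and Computing*, 16, 2007.
8. A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.
9. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
10. R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5(1), 2003.
11. R. Hanson. Logarithmic market scoring rules for modular combinatorial information aggregation. *Journal of Prediction Markets*, 1(1), 2007.
12. P. S. Hossain, X. Wang, and F.-Y. Yu. Designing automated market makers for combinatorial securities: A geometric viewpoint. arXiv:2411.08972, 2024.
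13. A. Huber, A. Krokhin, and R. Powell. Skew bisubmodularity and valued CSPs. *SIAM Journal on Computing*, 43(3), 2014.
14. M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51(4), 2004.
15. V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 44(1), 2015.
16. V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), 2013.
17. C. Kroer, M. Dudík, S. Lahaie, and S. Balakrishnan. Arbitrage-free combinatorial market making via integer programming. In *ACM EC*, 2016.
18. N. Moshrefi, R. Rana, and P. Viswanath. LOPMM: A low-order parlay market maker. arXiv:2607.18299, 2026.
19. S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete and Computational Geometry*, 32, 2004.
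20. D. M. Pennock and L. Xia. Price updating in combinatorial prediction markets with Bayesian networks. In *UAI*, 2011.
21. J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11), 1976.
22. R. Rana, V. Nadkarni, N. Moshrefi, and P. Viswanath. ParlayMarket: Automated market making for parlay-style joint contracts. arXiv:2603.22596, 2026.
23. L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14(4), 1985.
24. J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.
25. D. R. Karger. A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM Journal on Computing*, 29(2), 1999.
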